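# Hardness of learning geometrically-local shallow quantum circuits with few ancillas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang et al. showed that a constant-depth circuit on a known bounded-degree graph of $n$ qubits can be learned in polynomial time, as a constant-depth circuit on the same graph with an ancilla attached to every qubit. We show that linearly many ancillas are necessary unless $\mathsf{NP}\subseteq\mathsf{BQP}$. Under this assumption, there are universal constants $d_0$ and $c>0$ such that, for every constant $D$, no polynomial-time quantum algorithm learns depth-$d_0$ circuits on degree-3 graphs as depth-$D$ circuits on the same graph with ancillas attached to at most $cn/D^2$ qubits. This holds for arbitrary two-qubit gates, and even if the required fidelity is exponentially small. On subgraphs of a two-layer square grid, we rule out $n^{1-\gamma}$ attached ancillas at diamond distance $1/24$. Assuming subexponential hardness of learning with errors, this extends to learned circuits of small polynomial depth. The proofs hide the solution of an integer linear system in a chiral Floquet index, and recover a bounded integer solution from any approximate implementation.

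## 1 Introduction

Huang, Liu, Broughton, Kim, Anshu, Landau and McClean [1] gave a polynomial-time algorithm for learning a constant-depth quantum circuit $U$. When $U$ is local on a known bounded-degree graph, their output is again shallow and local, but it lives on a doubled device: each qubit receives an ancilla, and the circuit implements $U\otimes U^\dagger$ [1, Theorems 6 and 8].

The ancillas let their algorithm avoid a constraint satisfaction problem, namely choosing local pieces of the circuit that agree on overlaps. Hardness of that problem would not make the ancillas necessary. A learner could use different gates, accept some error, and spend far more depth than the original circuit. We show that on general geometries none of these freedoms replaces the ancillas.

**Theorem (Summary of main results).** *Assume $\mathsf{NP}\not\subseteq\mathsf{BQP}$. Suppose a polynomial-time algorithm learns constant-depth circuits on all degree-3 graphs, to any fixed diamond or average-case distance below 1, and outputs constant-depth circuits whose gates between system qubits follow the graph. Then in the worst case it couples $\Omega(n)$ system qubits to ancillas.*

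Two difficulties arise. First, the unitary itself is easy to learn, so the hardness must lie in finding a circuit for it. Second, the learner's circuit need not resemble the original one. We therefore need information that cannot be read from the unitary, but can be read from every shallow circuit that approximates it. A topological index provides this.

### 1.1 Background

**Learning shallow circuits.** The doubling identity behind [1] also appears in the theory of quantum cellular automata [2]. Later algorithms that combine local information in a similar way treat lattice states [3], many-qubit gates [4] and coherent queries [5]. Learners that preserve the gate layout are known for suitable random circuits [6, 7]. The presumed difficulty of learning under depth and ancilla restrictions underlies a proposed signature scheme [8]. We know of no earlier hardness result that forces linearly many ancillas at every constant output depth.

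**Minimizing depth.** Deciding whether a permutation has a SWAP circuit of depth three on a given graph is NP-complete [9, 10]. Minimum CNOT depth is NP-hard to approximate within a factor below $4/3$ [11], and a version of Clifford depth minimization is NP-hard [12]. These results restrict the output gates and concern exact implementations.

**Index theory.** The net flow of quantum information along a line is quantized [13]. A two-dimensional circuit that equals the identity can still carry such a flow along its edge when it is cut open. This flow is the chiral Floquet index [14, 15]. Flows were related to homology in [16]. Ancillas on which a circuit acts as the identity can often be removed [17], but the circuit of [1] acts on them as $U^\dagger$.

Ranard, Walter and Witteveen [18] recently obtained a dimension-independent index for approximate automata on finite systems, using Kitaev's theorem on approximate algebras. We study the same product of two projections as they do. We need only a weaker integrality statement, for which we give an elementary proof and an algorithm.

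**Integer systems and complexes.** Finding short integer solutions of linear systems is hard [19], as is finding optimal bounding chains [20]. Our encoding of equations by spheres and tubes follows the gadgets of [20, 21].

### 1.2 Our Results

Call a system qubit a *port* if the learned circuit couples it to an ancilla, or to a system qubit that is not its neighbor. Our bounds count only ports. The number of ancillas, their initial state and their couplings to one another are unrestricted. When each ancilla is attached to one system qubit, as in [1], a lower bound on ports is a lower bound on ancillas.

All hard instances are SWAP circuits of a universal constant depth $d_0$. They remain hard when the learner is given the unitary explicitly.

#### 1.2.1 A linear lower bound

**Theorem 1 (Linearly many ports; see Theorem 5).** *Assume $\mathsf{NP}\not\subseteq\mathsf{BQP}$. There is a universal $c>0$, and for each constant $D$ some $c_D>0$, such that no polynomial-time algorithm learns depth-$d_0$ circuits on degree-3 graphs with output depth $D$, at most $cn/D^2$ ports and process fidelity at least $e^{-c_Dn}$.*

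Thus the $n$ ancillas in [1, Theorems 6 and 8] cannot be reduced to $o(n)$. The proof also shows that minimum ancilla-free depth on a given graph, over arbitrary two-qubit gates, is NP-hard to approximate within any constant factor.

#### 1.2.2 Two-layer grids and polynomial depth

**Theorem 2 (Two-layer grids; see Theorem 6).** *Assume $\mathsf{NP}\not\subseteq\mathsf{BQP}$ and fix $\gamma>0$. On subgraphs of the grid $\mathbb Z^2\times\{0,1\}$, no polynomial-time algorithm learns depth-$d_0$ circuits to diamond distance $1/24$ with constant output depth and at most $n^{1-\gamma}$ ports.*

**Theorem 3 (Polynomial depth; see Theorem 7).** *If learning with errors (LWE) is subexponentially hard for quantum algorithms, the conclusion of Theorem 2 holds up to output depth $n^\alpha$, for some $\alpha=\alpha(\gamma)>0$.*

Under polynomial hardness of LWE, we also show that it is hard to distinguish depth $d_0$ from ancilla-free depth above $n^{1/2-\gamma}$.

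### 1.3 Discussion

**Dependence on the depth.** The port bound must decay with $D$. Proposition 2 gives a learner with $O(n/D)$ ports whenever the components of the graph have at least $D$ qubits, as they do in our instances. We leave open the gap between $n/D^2$ and $n/D$.

**The role of the geometry.** Our theorems require the output to respect the given graph. They say nothing about a full lattice or about unrestricted connectivity. With all-to-all gates, every permutation has depth two.

**Decision versus learning.** Reading the index from a depth-$D$ circuit takes us time $2^{O(D^2)}$. For this reason the exponent $1/2$ is proved for the decision problem only.

## 2 Technical overview

### 2.1 From solutions to circuits

Shifting a long ring of qubits by one step requires large depth on the ring alone. It becomes easy if the ring bounds a two-dimensional sheet. Rotate the qubits around every small triangle of the sheet: the flows cancel in the interior, and a shift survives on the boundary. This is the SWAP model of [14].

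Now take one ring for each equation of a system $Mx=b$ and one sheet for each variable. Attach sheet $i$ to ring $j$ with multiplicity $M_{ji}$. Running sheet $i$ with strength $x_i$ produces flow $(Mx)_j$ along ring $j$. So a small solution gives a shallow circuit for the permutation $U$ that shifts ring $j$ by $b_j$.

The permutation $U$ depends on $b$ but not on $x$. With ancillas, a learner never needs $x$, because the flows of $U$ and $U^\dagger$ cancel.

### 2.2 From circuits to solutions

Let $V$ be a depth-$D$ circuit that approximates $U$, and let the sheets be much wider than $D$. We cut $V$ open inside each sheet and measure the flow along the cut by counting the large singular values of a reduced channel.

One lemma shows that these counts multiply to a known power of two. This gives both integrality and conservation of flow. Twisting the cut shows that the flow does not depend on its direction. A qubit carries two units of flow in our normalization, so we obtain integers $y_i=O(D^2)$ satisfying $My=2b$, except near ports and errors.

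### 2.3 A gap independent of the depth

Each equation occupies $\Theta(D^2)$ qubits, and each port spoils $O(1)$ equations. It remains to show that satisfying a $1-\delta$ fraction of the equations with bounded integers is NP-hard, for a $\delta$ that does not depend on the bound. We prove this with a long-code reduction, analyzed using the quantum product test.

## 3 Preliminaries

A *geometry* is a bounded-degree graph $G$ on $n$ system qubits. We identify a permutation $\pi$ with the unitary that moves the state of qubit $q$ to qubit $\pi(q)$. We write $\|\cdot\|$ for the operator norm and $\|O\|_2^2=2^{-n}\operatorname{Tr}O^\dagger O$.

**Definition 1 (Hypothesis).** A depth-$D$ hypothesis is a depth-$D$ circuit $V$ of arbitrary one- and two-qubit gates on the system and any number of ancillas. The ancillas start in a fixed state and are discarded at the end, which defines a channel $\mathcal E$. A gate is *native* if it acts on one system qubit or on an edge of $G$. A *port* is a system qubit touched by a non-native gate.

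Let $\mathcal U$ be the channel of $U$, and let $\Phi$ be the maximally entangled state. The diamond distance and process fidelity of the hypothesis are
$$\mathcal D_\diamond=\tfrac12\|\mathcal E-\mathcal U\|_\diamond,\qquad F=\operatorname{Tr}\big[(\mathcal U\otimes\mathcal I)(\Phi)\,(\mathcal E\otimes\mathcal I)(\Phi)\big].$$
We have $\mathcal D_\diamond\ge1-F$, and the average-case distance of [1] equals $\frac{2^n}{2^n+1}(1-F)$.

**Definition 2 (Learner).** A $(D,p)$-learner is a polynomial-time quantum algorithm that receives $G$ and a permutation $U$, promised to have a SWAP circuit of depth $d_0$ on $G$. With probability at least $2/3$, it outputs a hypothesis of depth at most $D$ with at most $p$ ports that meets the stated accuracy. Gates are described classically, with efficiently computable entries.

Knowing the permutation, one can simulate all the access models of [1]. Lower bounds for these learners therefore apply in those models.

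**Definition 3 (Sparse system).** A system $(M,b)$ with integer $M$ and $b\in\{0,1\}^m$ is *sparse* if every row and column of $M$ has $\ell_1$ norm between 1 and a constant $\kappa$. It is *solvable* if $Mx=b$ for some $x$ with entries in $\{0,1,2\}$. Its *doubled system* is $My=2b$. It is *laid out* if its variables and equations are placed in a polynomial-size square of $\mathbb Z^2$, with $O(1)$ at each point and every equation within distance 1 of its variables.

In all applications $\kappa$ is universal. We use three known results.

**Fact 1 (Label Cover [22, 23]).** For every $\eta>0$ there is an $R$ for which the following is NP-hard. We are given a bipartite graph with a map $p_e:[R]\to[R]$ on each edge $e=(u,v)$. A labeling $\ell$ satisfies $e$ if $p_e(\ell(u))=\ell(v)$. Distinguish whether some labeling satisfies all edges, or every labeling satisfies at most an $\eta$ fraction.

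**Fact 2 (Linearity test [24]).** If $\varphi:\mathbb Z_3^R\to\mathbb Z_3$ violates $\varphi(x)+\varphi(x')=\varphi(x+x')$ with probability at most $\zeta<1/6$, then it differs from a linear function on at most a $2\zeta$ fraction of inputs.

**Fact 3 (Product test [25]).** There is a universal $C$ with the following property. Suppose the marginals $\rho_S$ of an $R$-partite pure state satisfy $\mathbb E_{S\subseteq[R]}\operatorname{Tr}\rho_S^2\ge1-\zeta$, for uniform $S$. Then the state has squared overlap at least $1-C\zeta$ with a product state.

## 4 Flow through a window

In this section the system qubits have positions in a metric space, and $W$ is a unitary on them. We say $W$ has *range* $r$ if $W^\dagger OW$ is always supported within distance $r$ of the support of $O$.

Write $\mathrm{Ad}_W(O)=W^\dagger OW$. For a set $A$ of qubits, let $E_A$ be the orthogonal projection onto operators supported on $A$. It has rank $4^{|A|}$. Norms and singular values of maps on operators refer to $\|\cdot\|_2$.

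**Definition 4 (Flow).** For sets $A$ and $B$, let
$$T_W(A,B)=E_A\circ\mathrm{Ad}_W\circ E_B,$$
and let $N_W(A,B)$ be the number of its singular values above $1/2$. The flow out of $A$ through the *window* $B$ is
$$\nu_W(A,B)=\log_2N_W(A,B)-2|A\cap B|.$$

The map $T_W(A,B)$ is a contraction that fixes the identity operator. Hence its largest singular value is 1, and $|\nu_W(A,B)|\le2|B|$.

**Definition 5 (Quiet set).** A set $Z$ is *quiet* for $W$ if $\|W^\dagger PW-P\|\le1/12$ for every Pauli string $P$ on $Z$.

If $Z$ is quiet, let $\widetilde W$ be the average of $PWP$ over these strings. It is supported outside $Z$, and
$$\|\widetilde W\|\le1,\qquad\|W-\widetilde W\|\le1/12.\tag{1}$$

**Lemma 1 (Integrality and conservation).** *Let $W$ have range $r$. Let $S=Z\sqcup B_1\sqcup\dots\sqcup B_k$ contain every qubit that is within distance $r$ of both $A$ and $A^c$. Suppose $Z$ is quiet and the windows $B_j$ are pairwise more than $2r$ apart. Then each $\nu_W(A,B_j)$ is an integer, and*
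$$\sum_j\nu_W(A,B_j)=0.$$
*Moreover, no $T_W(A,B_j)$ has a singular value in $(1/3,2/3)$.*

*Proof.* **The whole boundary.** The map $\mathrm{Ad}_W$ embeds the operators on $A\setminus S$ into those on $A$. It also embeds the operators on $A^c\setminus S$ into those on $A^c$. Any two unital $*$-embeddings of one matrix algebra into another are unitarily conjugate. So there is a unitary $Y=Y_A\otimes Y_{A^c}$ with $\mathrm{Ad}_Y=\mathrm{Ad}_W$ on operators supported outside $S$.

Then $W_0=WY^\dagger$ commutes with those operators, so it is supported on $S$. Since $\mathrm{Ad}_Y$ commutes with $E_A$ and $\mathrm{Ad}_{W_0}$ commutes with $E_S$,
$$T_W(A,S)=\mathrm{Ad}_Y\circ E_{A\cap S}\circ\mathrm{Ad}_{W_0}.$$
This map has $4^{|A\cap S|}$ singular values equal to 1, and the rest are 0.

**Removing the quiet set.** Let $B=\bigcup_jB_j$. By (1), replacing $W$ with $\widetilde W$ changes $T_W(A,\cdot)$ by at most $1/6$ in norm, and so moves each singular value by at most $1/6$. Since $\widetilde W$ is supported outside $Z$, there is a map $T'$ with
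$$T_{\widetilde W}(A,S)=T'\otimes E_{A\cap Z},\qquad T_{\widetilde W}(A,B)=T'\otimes E_\varnothing,$$
where the second factors act on the operators on $Z$.

By the first identity, $T'$ has exactly $4^{|A\cap S|}/4^{|A\cap Z|}=4^{|A\cap B|}$ singular values of at least $5/6$, and the others are at most $1/6$. By the second, $T_W(A,B)$ has exactly $4^{|A\cap B|}$ singular values of at least $2/3$, and the others are at most $1/3$. Call these values *large* and *small*.

**Separating the windows.** Operators on different windows have disjoint supports after conjugation by $W$. Hence the nonzero singular values of $T_W(A,B)$ are the products of nonzero singular values of the maps $T_W(A,B_j)$, taking one from each.

Each factor has the singular value 1. So every partial product, including every single factor, is large or small. A product of two large values is at least $4/9>1/3$ and is therefore large. By induction, a product is large exactly when all its factors are. Thus
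$$\prod_jN_W(A,B_j)=4^{|A\cap B|}.$$
Every factor is a positive integer, hence a power of two. Taking logarithms proves the lemma. ∎

**Lemma 2 (Flow of a permutation).** *Let $U$ be the permutation $\pi$. If $\|W^\dagger PW-U^\dagger PU\|\le1/12$ for every Pauli string $P$ on $B$, then*
$$\nu_W(A,B)=2\big(|\pi(A)\cap B|-|A\cap B|\big).$$

*Proof.* The set $B$ is quiet for $Y=WU^\dagger$. Any $O$ on $B$ commutes with $\widetilde Y$, so (1) gives
$$\|W^\dagger OW-U^\dagger OU\|_2=\|OY-YO\|_2\le\tfrac16\|O\|_2.$$
Thus $T_W(A,B)$ is within $1/6$ of $T_U(A,B)$. The latter sends the Pauli strings on $\pi(A)\cap B$ to distinct Pauli strings and annihilates all others. Hence $N_W(A,B)=4^{|\pi(A)\cap B|}$. ∎

## 5 Encoding linear systems in shallow circuits

### 5.1 Results

**Theorem 4 (Reduction).** *Given a sparse system with $m$ equations and an integer $D\ge1$, one can construct in time $\mathrm{poly}(m,D)$ a geometry $G$ of maximum degree 3 on $n=\Theta(mD^2)$ qubits and a permutation $U$ with the following properties.*

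1. *If the system is solvable, then $U$ has a SWAP circuit on $G$ of depth $d_0=O(1)$, independent of $D$.*
2. *A classical decoder maps any depth-$D$ hypothesis to an integer vector $y$ with $\|y\|_\infty\le K=O(D^2)$. Its running time is $2^{O(D^2)}$ times a polynomial in its input size.*
3. *If the hypothesis has $p$ ports and fidelity $F$, then $y$ violates at most $O(p)+2^{O(D^2)}\ln(1/F)$ equations of the doubled system. If $\mathcal D_\diamond\le1/24$, it violates at most $O(p)$.*
4. *If the system is laid out, then $G$ can be chosen as a subgraph of $\mathbb Z^2\times\{0,1\}$.*

### 5.2 Techniques

**The complex.** For each equation $j$, take an oriented cycle $C_j$ of three edges. For each variable $i$, take an oriented triangulated sphere of constant size with $\sum_j|M_{ji}|$ vertex-disjoint triangular holes. Join $|M_{ji}|$ of these holes to $C_j$, each by a tube of six triangles. Choose the directions of attachment so that the resulting oriented surface satisfies
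$$\partial\Sigma_i=\sum_jM_{ji}C_j.$$

Let $X$ be the barycentric subdivision of this complex. It has $\Theta(m)$ triangles, and each vertex lies in at most $\Delta=O(1)$ of them. An edge outside the cycles $C_j$ lies in exactly two triangles, both in the same $\Sigma_i$. Such edges connect all the triangles of $\Sigma_i$.

A barycentric subdivision has a proper vertex coloring by $\mathbb Z_3$. Orient each edge from color $a$ to color $a+1$, and each triangle by the cyclic order $0,1,2$. The boundary of a 2-chain $\omega$ is then
$$(\partial\omega)_e=\sum_{f\supset e}\omega_f.$$
We regard each $\Sigma_i$ as a 2-chain with coefficients $\pm1$ on its triangles. Put $z=\sum_jb_jC_j$.

**Sites.** Set
$$r=2D,\qquad L=500r.$$
Realize $X$ as the set of nonnegative vectors $\lambda$, indexed by its vertices, whose entries sum to $L$ and whose support is a simplex. All distances are Euclidean distances between these vectors.

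The integer points are the *sites*. A *link* joins two sites at distance $\sqrt2$ in a common triangle. The links divide each triangle into $L^2$ small triangles. A site lies in at most $6\Delta$ small triangles and at most $12\Delta$ links.

**Qubits.** A *device* is a graph $G$ of maximum degree 3 whose qubits are assigned to sites so that:

- each site holds between $12\Delta$ and $O(1)$ qubits, which form a connected subgraph;
- two distinct sites are joined by an edge of $G$ exactly when they are linked.

For example, use a path of $12\Delta$ qubits for each site, and attach its links at different qubits. Every device has $n=\Theta(mD^2)$. We prove parts 1–3 for all devices. A qubit inherits the position of its site, so a depth-$D$ circuit of native gates has range $r$.

**The permutation.** Mark one qubit in each site. Along every cycle $C_j$ with $b_j=1$, the permutation $U$ moves the state of each marked qubit to the marked qubit of the next site. It fixes all other qubits.

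### 5.3 From solutions to circuits (Proof of Theorem 4, part 1)

Let $Mx=b$ with entries in $\{0,1,2\}$. Then $\omega=\sum_ix_i\Sigma_i$ satisfies $\partial\omega=z$ and $|\omega_f|\le2$.

For every small triangle in $f$, reserve $|\omega_f|$ qubits at each of its corners. No qubit is reserved twice. Move their states one step around the small triangle, following the orientation of $f$ if $\omega_f>0$ and opposing it otherwise. Each state crosses at most one link. The net number crossing a link is zero in the interior of a triangle, and is $z_e$ along an edge $e$ of $X$.

Next, at every link, pair up as many states as possible that crossed in opposite directions, and swap each pair. These states return to their original sites. Call the permutation obtained from the two stages $\sigma$. It moves one state across each link of $z$, in the direction of $z$, and keeps every other state within its site.

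In each site on $z$, let $\beta$ exchange the marked qubit with the qubit whose state $\sigma$ exports. Then $\sigma\beta$ and $U$ send every state to the same site. Hence $U=\alpha\sigma\beta$ for some $\alpha$ that preserves all sites.

Each of the four stages is a product of permutations with disjoint supports. Each factor can be implemented by $O(1)$ SWAP gates in a connected subgraph of size $O(1)$, and each such subgraph meets $O(1)$ others. A greedy coloring schedules them in depth $O(1)$. No constant depends on $L$. ∎

### 5.4 From circuits to solutions (Proof of Theorem 4, parts 2 and 3)

Fix a depth-$D$ hypothesis $V$. The *star* of a vertex $u$ of $X$ is the set of qubits with $\lambda_u>0$.

**Definition 6 (Good vertex).** A vertex $u$ is *port-free* if its star contains no port. It is *good* if, in addition,
$$\|V^\dagger PV-U^\dagger PU\|\le1/12$$
for every Pauli string $P$ supported on $\{\lambda_u\ge L/4\}$.

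For port-free $u$ and such $P$, both $V^\dagger PV$ and $U^\dagger PU$ are supported in the star. In particular, $V^\dagger PV=\mathcal E^\dagger(P)$.

**Lemma 3 (Most vertices are good).** *At most $3p$ vertices are not port-free. At most $2^{O(D^2)}\ln(1/F)$ port-free vertices are not good. If $\mathcal D_\diamond\le1/24$, every port-free vertex is good.*

*Proof.* A qubit lies in at most three stars, which gives the first claim. The third follows from $\|\mathcal E^\dagger(P)-U^\dagger PU\|\le2\mathcal D_\diamond$.

Suppose $t$ port-free vertices are not good. Choose a set $J$ of at least $t/(2\Delta+1)$ pairwise nonadjacent ones. Their stars are disjoint. For $u\in J$, choose a violating string $P_u$, and put $Q_u=U^\dagger P_uU$ and $Q'_u=V^\dagger P_uV$. A star has $O(D^2)$ qubits, so $\|Q_u-Q_u'\|_2^2\ge2^{-O(D^2)}$.

The commuting projectors $(I+P_u\otimes Q_u^T)/2$ fix the pure state $(\mathcal U\otimes\mathcal I)(\Phi)$. Hence $F$ is at most the expectation of their product in $(\mathcal E\otimes\mathcal I)(\Phi)$. After conjugation by $V$, this expectation factors over the stars:
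$$F\le\prod_{u\in J}\frac{1+2^{-n}\operatorname{Tr}(Q'_uQ_u)}2=\prod_{u\in J}\Big(1-\tfrac14\|Q_u-Q'_u\|_2^2\Big)\le\exp\big(-t\,2^{-O(D^2)}\big).\qquad∎$$

For a set $\Omega$ of system qubits, let $V_\Omega$ be the circuit formed by the native gates of $V$ that lie entirely in $\Omega$. Put $\Omega_u=\{\lambda_u\ge L/3\}$. For a triangle $f$, let $B_f$ be the set of qubits within distance $15r$ of its center $c_f$. For each oriented edge $(u,v)$ of $f$, define
$$\nu_f(u,v)=\nu_{V_{\Omega_u}}(\Omega_v,B_f).$$
The map $T$ behind this number depends only on the gates and sets within distance $16r$ of $c_f$.

**Lemma 4 (The flows form a bounding chain).** *Let $e=(u,v)$ be an oriented edge with $u$ good. For every triangle $f=(u,v,w)$, the numbers $\nu_f(u,v)$, $\nu_f(v,w)$ and $\nu_f(w,u)$ are the same integer, and the corresponding maps have no singular value in $(1/3,2/3)$. Moreover,*
$$\sum_{f\supset e}\nu_f(u,v)=2z_e.$$

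*Proof.* We apply Lemma 1 to a straight cut and to two twisted cuts.

**Twists.** Fix a triangle $f=(u,v,w)$. A twist is the identity outside the disc of radius $40r$ about $c_f$. Inside that disc, it rotates the circle of radius $t$ by an angle $\theta(t)$. The angle is $\pm2\pi/3$ for $t\le20r$ and changes linearly to 0 at $t=40r$.

Since $|t\theta'(t)|\le4\pi/3$, a twist is 6-Lipschitz on $f$. Every point of $X$ within $41r$ of $c_f$ lies in $f$. So a twist sends any two points at distance at most $r$ to points at distance at most $6r$.

Let $\tau$ be the identity or one of the two twists. Put
$$h=\lambda_u\circ\tau,\quad g=\lambda_v\circ\tau,\quad\Omega=\{h\ge L/3\},\quad A=\{g\ge L/3\},\quad W=V_\Omega.$$
Since $L/3-40r\ge L/4$, we have $\Omega\subseteq\{\lambda_u\ge L/4\}$.

Let $P$ be a Pauli string on $\{h>L/3+6r\}$. The $r$-neighborhood of its support lies in $\Omega$ and contains no port. Its backward lightcone is therefore the same in $V$ and in $W$. As $u$ is good,
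$$\|W^\dagger PW-U^\dagger PU\|\le1/12.\tag{2}$$

**Windows.** Let $B_e$ be the set of qubits within $15r$ of the point of $e$ with $(\lambda_u,\lambda_v)=(2L/3,L/3)$. We use the windows $B_e$ and $B_{f'}$ for all $f'\supset e$. Their centers are pairwise at distance $\sqrt2L/3>235r$.

Let $S$ be the union of these windows and the set $\{|g-L/3|\le6r\}$. It contains every qubit within $r$ of both $A$ and $A^c$. Let $Z$ be the part of $S$ outside the windows.

**The set $Z$ is quiet.** Suppose a point $\lambda$ has both $|g-L/3|\le6r$ and $|h-L/3|\le6r$. The $u$- and $v$-coordinates of $\tau(\lambda)$ are positive and sum to less than $L$. So $\tau(\lambda)$ lies in a triangle $f'\supset e$, within $6\sqrt6\,r<15r$ of its center. The map $\tau$ preserves that ball, so the qubits at $\lambda$ belong to $B_{f'}$.

Therefore $Z=Z_-\sqcup Z_+$, where $h<L/3-6r$ on $Z_-$ and $h>L/3+6r$ on $Z_+$. No gate of $W$ touches $Z_-$.

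The permutation $U$ fixes every qubit of $Z_+$. Indeed, a qubit moved by $U$ lies on an edge of $X$, where $\tau$ is the identity. If it also has $\lambda_u>0$ and $|\lambda_v-L/3|\le6r$, then it lies on $e$, within $6\sqrt2\,r$ of the center of $B_e$. Together with (2), this shows that $Z$ is quiet.

**Conservation.** Inequality (2) applies on $B_e$. The only qubits of $B_e$ that $U$ can move lie along $e$, where the net number of states entering $A$ is $z_e$. Lemma 2 gives $\nu_W(A,B_e)=-2z_e$. By Lemma 1,
$$\sum_{f'\supset e}\nu_W(A,B_{f'})=2z_e,\tag{3}$$
and every term is an integer with the stated singular value gap.

When $\tau$ is the identity, (3) is the required sum. A twist leaves the terms with $f'\ne f$ unchanged. Within $20r$ of $c_f$ it permutes the three coordinates cyclically, so $(h,g)$ becomes $(\lambda_v,\lambda_w)$ or $(\lambda_w,\lambda_u)$, according to its sign. The term for $f$ then becomes $\nu_f(v,w)$ or $\nu_f(w,u)$. Comparing the three versions of (3) shows that the three numbers agree. ∎

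**The decoder.** For each triangle $f$, let $(u,v)$ be its edge from color 0 to color 1. Compute the singular values defining $\nu_f(u,v)$ to accuracy $1/10$. Evaluate the flow from them and round it to an integer $\omega_f$. This involves $O(D^2)$ qubits, takes time $2^{O(D^2)}$, and gives $|\omega_f|\le2|B_f|=O(D^2)$.

By Lemma 4, $(\partial\omega)_e=2z_e$ on every edge whose tail is good. For each variable $i$, choose one triangle $f$ of $\Sigma_i$ and output $y_i=(\Sigma_i)_f\,\omega_f$.

If all vertices of $\Sigma_i$ are good, the equations on its interior edges force $\omega=y_i\Sigma_i$ on all its triangles. If this holds for every surface attached to $C_j$, the equation on an edge of $C_j$ reads $(My)_j=2b_j$.

A vertex lies on at most $\kappa$ surfaces, each attached to at most $\kappa$ cycles. So each vertex that is not good accounts for at most $\kappa^2$ violated equations. Lemma 3 completes the proof of parts 2 and 3. ∎

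### 5.5 Embedding in two layers (Proof of Theorem 4, part 4)

Give the vertices on $C_j$ the position of equation $j$. Give the other vertices of $\Sigma_i$ the position of variable $i$. Define $\phi(v)\in\mathbb Z^2$ by adding $(0,0)$, $(10,0)$ or $(0,10)$ to the position of $v$, according to its color. Every triangle then has a nondegenerate image of bounded size.

Place the site $\lambda$ at $\sum_v\lambda_v\phi(v)\in\mathbb Z^2$. This map is injective on each triangle, and each point lies in the images of $O(1)$ triangles. So each point receives $O(1)$ sites. Linked sites are within $\ell_\infty$ distance 11.

Assign each link to one of its endpoints, and give it that position. Greedily label all sites and links by $\{0,\dots,Q-1\}$, with $12\Delta\le Q=O(1)$, so that any two within $\ell_\infty$ distance 33 receive different labels. Then build $G$ as follows.

- A site at $(x,y)$ with label $a$ becomes a path in the bottom layer. It lies in row $Qy+a$ and spans columns $Q(x-11)$ to $Q(x+12)-1$.
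- A link at $(x,y)$ with label $a$ becomes a path in the top layer. It lies in column $Qx+a$, runs between the rows of its two endpoints, and is joined to their paths at its ends. Its qubits belong to the site to which the link is assigned.

Two paths in the same row come from sites with the same $y$ and the same label. Their $x$-coordinates differ by more than 33, so the paths are disjoint. The same argument applies to columns. The result is a device and a subgraph of $\mathbb Z^2\times\{0,1\}$. ∎

## 6 Hardness of learning with few ports

**Theorem 5 (Linearly many ports).** *There is a universal $c>0$ such that for every integer $D\ge d_0$ there is a $c_D>0$ with the following properties, for geometries of maximum degree 3.*

1. *It is NP-hard to distinguish permutations that have a SWAP circuit of depth $d_0$ from those for which every depth-$D$ hypothesis with at most $cn/D^2$ ports has $F<e^{-c_Dn}$.*
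2. *A $(D,cn/D^2)$-learner achieving $F\ge e^{-c_Dn}$ implies $\mathsf{NP}\subseteq\mathsf{BQP}$.*

### 6.1 Bounded integer solutions

**Proposition 1 (A universal gap).** *There are universal constants $\delta>0$ and $\kappa$ such that, for every integer $K\ge1$, it is NP-hard to distinguish the following sparse systems:*

- *solvable systems;*
- *systems for which every integer $y$ with $\|y\|_\infty\le K$ violates more than a $\delta$ fraction of the doubled system.*

For $x,x'\in\mathbb Z_3^R$ and $S\subseteq[R]$, let $x_Sx'_{\bar S}$ agree with $x$ on $S$ and with $x'$ elsewhere. The bound $K$ enters only through the next lemma.

**Lemma 5 (Bounded lifts have low weight).** *There is a universal $\zeta\in(0,1/20)$ with the following property. Suppose $\varphi:\mathbb Z_3^R\to\{-K,\dots,K\}$ satisfies*
$$\varphi(x)+\varphi(x')=\varphi(x_Sx'_{\bar S})+\varphi(x'_Sx_{\bar S})\tag{4}$$
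*for at least a $1-\zeta$ fraction of triples $(x,x',S)$. Suppose also that $\varphi(x)\equiv\langle a,x\rangle\pmod3$ for at least a $1-2\zeta$ fraction of $x$. Then $a\in\mathbb Z_3^R$ has at most $100K^2$ nonzero entries.*

*Proof.* Consider the $R$-qutrit states
$$|\psi_\theta\rangle=3^{-R/2}\sum_xe^{i\theta\varphi(x)}|x\rangle.$$
For every $\theta$, their marginals satisfy
$$\mathbb E_S\operatorname{Tr}\rho_S^2=\mathbb E_{x,x',S}\,e^{i\theta[\varphi(x)+\varphi(x')-\varphi(x_Sx'_{\bar S})-\varphi(x'_Sx_{\bar S})]}\ge1-2\zeta.$$
Measure distances between pure states by the angle $\arccos|\langle\cdot|\cdot\rangle|$, which is a metric. For a sufficiently small universal $\zeta$, Fact 3 puts each $\psi_\theta$ within angle $1/10$ of a product state.

Choose such product states $\xi_j$ at $\theta_j=2\pi j/(30K)$, for $j=0,\dots,10K$. We may take $\xi_0$ and $\xi_{10K}$ to be the Fourier basis states labeled by $0$ and $a$. The first equals $\psi_0$, and the second has overlap at least $1-4\zeta$ with $\psi_{2\pi/3}$.

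Since $|\varphi|\le K$, consecutive states $\psi_{\theta_j}$ are within angle $\pi/15$. So consecutive $\xi_j$ are within angle $1/2$. If $\alpha_1,\dots,\alpha_R$ are the angles between their tensor factors, then
$$\cos\tfrac12\le\prod_i\cos\alpha_i\le e^{-\sum_i\alpha_i^2/2},$$
which gives $(\sum_i\alpha_i^2)^{1/2}\le1$.

The last expression is a metric on product states. In this metric, $\xi_0$ and $\xi_{10K}$ are at distance $\frac\pi2\sqrt{|\operatorname{supp}a|}$. The triangle inequality bounds this by $10K$. ∎

*Proof of Proposition 1.* Take a Label Cover instance with $\eta<1/(200K^2)$. Following the long-code method [26], introduce a variable $\varphi_v(x)$ for every vertex $v$ and every $x\in\mathbb Z_3^R$.

For each edge $e=(u,v)$ and each triple $(x,x',S)$, write seven equations. For each of $\varphi=\varphi_u$ and $\varphi=\varphi_v$, write (4) and
$$\varphi(x)+\varphi(x')-\varphi(x+x')-3t=0,\tag{5}$$
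$$\varphi(x+\mathbf1)-\varphi(x)+3t=1.\tag{6}$$
The seventh equation is
$$\varphi_u(x)+\varphi_v(x')-\varphi_u(x+x'\circ p_e)-3t=0.\tag{7}$$
Every occurrence of $t$ is a new variable, and repeated equations are kept. For fixed $K$ the system has polynomial size.

**Completeness.** Given a satisfying labeling $\ell$, set $\varphi_v(x)=x_{\ell(v)}\in\{0,1,2\}$. All equations hold with suitable $t\in\{0,1\}$.

**Soundness.** Suppose an assignment bounded by $K$ violates at most a $\zeta/14$ fraction of the doubled system. By Markov's inequality, for at least half of the edges, each of the seven equation types fails with probability at most $\zeta$. Consider such an edge $e=(u,v)$.

By (5) and Fact 2, the tables $\varphi_u$ and $\varphi_v$ are $2\zeta$-close modulo 3 to linear functions. Their coefficient vectors $a_u$ and $a_v$ are unique, and so do not depend on the edge. By Lemma 5, each has at most $100K^2$ nonzero entries.

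The doubled form of (6) and a union bound give $\langle a_v,\mathbf1\rangle=2$. In particular, $a_v\ne0$.

By (7), the linear forms $\langle a_v,x'\rangle$ and $\langle a_u,x'\circ p_e\rangle$ agree with probability at least $1-7\zeta>1/3$. They are therefore equal. Hence every element of $\operatorname{supp}a_v$ has a preimage under $p_e$ in $\operatorname{supp}a_u$.

Label each endpoint of these edges by an independent uniform element of its support. Each such edge is satisfied with probability at least $1/(100K^2)$. Some labeling therefore satisfies more than an $\eta$ fraction of all edges.

**Sparsity.** We use the expander replacement of [27]. Give each occurrence of a variable its own copy. Equate the copies along a bounded-degree graph in which every set of at most half the vertices has at least as many outgoing edges as vertices. The new system is sparse with a universal $\kappa$, and is larger by a universal factor. Solvability is preserved.

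Suppose an assignment violates $t_1$ original equations and $t_2$ equalities. Give every variable the most frequent value among its copies. Any other value occupies at most half of those copies, so at most $2t_2$ copies change in total. The resulting assignment violates at most $t_1+2t_2$ original equations. This gives a universal $\delta$. ∎

### 6.2 Proof of Theorem 5

Take $K=O(D^2)$ from Theorem 4, and apply that theorem to a system from Proposition 1. Since $n=\Theta(mD^2)$, a depth-$D$ hypothesis with at most $cn/D^2$ ports and $F\ge e^{-c_Dn}$ decodes to a vector that violates at most
$$O(c)\,m+2^{O(D^2)}c_D\,m$$
equations. Choose a universal $c$, and then $c_D$, so that this is at most $\delta m$. No such hypothesis exists in the second case of Proposition 1. In the first case, $U$ has a SWAP circuit of depth $d_0$. This proves part 1.

For part 2, run the learner with a polynomial time limit. Reject unless its output is a depth-$D$ hypothesis. Decode the output, and accept if at most $\delta m$ equations are violated. This takes polynomial time because $D$ is constant. It accepts with probability at least $2/3$ in the first case and never in the second. ∎

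## 7 Hardness on two-layer grids

### 7.1 Constant depth

**Theorem 6 (Two-layer grids).** *Fix $D$ and $\gamma\in(0,1)$. A $(D,n^{1-\gamma})$-learner achieving $\mathcal D_\diamond\le1/24$ on subgraphs of $\mathbb Z^2\times\{0,1\}$ implies $\mathsf{NP}\subseteq\mathsf{BQP}$.*

*Proof.* Any sparse system can be laid out at polynomial cost. Place copies of variable $i$ at $(i,1),\dots,(i,m)$. For each $M_{ji}\ne0$, add a chain of copies from $(i,j)$ to $(0,j)$. Equate consecutive copies, and impose equation $j$ on the copies at $(0,j)$. This preserves sparsity and solvability. It also preserves the existence of a solution to the doubled system bounded by $K$.

Lay out a system from Proposition 1, obtaining $m_0$ equations. Place $t$ disjoint copies side by side and apply Theorem 4, so that $n=\Theta(tm_0D^2)$. For a suitable $t=(m_0D^2)^{O(1/\gamma)}$, the bound $O(n^{1-\gamma})$ on the number of violated equations is less than $t$.

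A successful output of the learner therefore decodes to an exact bounded solution of the doubled system in at least one copy. Testing all copies decides the problem in Proposition 1. ∎

### 7.2 Polynomial depth

We use LWE in normal form [28, 29]. Let $q$ be the least prime that is at least $k^\mu$. Choose $\mathbf A\in\mathbb Z_q^{k\times k}$ uniformly, and draw the entries of $\mathbf s,\mathbf e\in\mathbb Z^k$ independently from the discrete Gaussian of width $2\sqrt k$. The task is to distinguish $(\mathbf A,\mathbf u)$ with $\mathbf u=\mathbf{As}+\mathbf e\bmod q$ from $(\mathbf A,\mathbf u)$ with $\mathbf u$ uniform.

The *polynomial LWE assumption* says that, for every constant $\mu\ge5$, no polynomial-time quantum algorithm has constant advantage. The *subexponential LWE assumption* says that, for $\mu=5$ and some $\beta\in(0,1)$, no quantum algorithm with running time $2^{k^\beta}$ has constant advantage.

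**Theorem 7 (Polynomial depth).** *Fix $\gamma\in(0,1/2)$, and consider subgraphs of $\mathbb Z^2\times\{0,1\}$.*

1. *Under the subexponential LWE assumption, there is an $\alpha>0$ such that no $(n^\alpha,n^{1-\gamma})$-learner achieves $\mathcal D_\diamond\le1/24$.*
2. *Under the polynomial LWE assumption, no polynomial-time quantum algorithm distinguishes permutations that have a SWAP circuit of depth $d_0$ from those at diamond distance above $1/24$ from every hypothesis of depth at most $n^{1/2-\gamma}$ with no ports.*

**Lemma 6 (LWE as a sparse system).** *From $(\mathbf A,\mathbf u)$ one can efficiently construct a sparse system of size $O(k^2\log^2q)$. In the LWE case it is solvable with probability $1-o(1)$. In the uniform case, if $q\ge2(10kK+1)^2$, its doubled system has an integer solution bounded by $K$ with probability at most $2^{-k}$.*

*Proof.* Put $\mathbf u'=\mathbf u+k\mathbf{A1}+k\mathbf1\bmod q$. Represent residues in $\{0,\dots,q-1\}$, and consider the integer equations
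$$\mathbf{As}'+\mathbf e'+q\mathbf t=\mathbf u'+4k^2q\mathbf1.\tag{8}$$
In the LWE case, all entries of $\mathbf s$ and $\mathbf e$ lie in $[-k,k]$ with probability $1-o(1)$. Then (8) has a solution with the entries of $\mathbf s',\mathbf e'$ in $[0,2k]$ and those of $\mathbf t$ in $[0,4k^2]$. Write these unknowns in binary, using the fewest bits that cover these ranges. Each equation takes the form $\sum_ia_ix_i=a_0$ with nonnegative integer coefficients.

We evaluate the left side with adders. Put a copy of $x_i$ in column $\ell$ whenever bit $\ell$ of $a_i$ is 1. Add a variable fixed to 0 in every column up to the highest bit of any coefficient, including $a_0$.

Process the columns from the lowest. While a column holds more than one variable, remove three of them, or two if only two remain. Introduce a sum variable $w$ in that column and a carry $w'$ in the next. Require the removed variables to sum to $w+2w'$. Finally, equate the remaining variable in column $\ell$ to bit $\ell$ of $a_0$, and connect all copies of each $x_i$ by a chain of equalities.

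A column with $h$ variables produces $\lfloor h/2\rfloor$ carries, which gives the size bound. The system is sparse, and every binary solution extends to it. Each adder equation preserves the weighted sum of the columns over the integers. So any integer solution of the doubled system satisfies $\sum_ia_ix_i=2a_0$.

A solution bounded by $K$ thus gives $\mathbf{As}'+\mathbf e'\equiv2\mathbf u'\pmod q$, with entries of $\mathbf s',\mathbf e'$ at most $5kK$ in absolute value. In the uniform case, $2\mathbf u'$ is uniform and independent of $\mathbf A$. The probability of such a solution is at most $(10kK+1)^{2k}/q^k\le2^{-k}$. ∎

*Proof of Theorem 7.* For part 1, take $D=\lfloor k^{\beta/3}\rfloor$. For large $k$ we have $K=O(D^2)\le k$, so Lemma 6 applies with $\mu=5$. Lay out and copy its system as in Theorem 6. Then $n=\mathrm{poly}(k)$, so $n^\alpha\le D$ for some constant $\alpha>0$.

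Run the learner, decode its output, and accept if some copy of the doubled system is solved. This takes time $2^{O(k^{2\beta/3})}$. It accepts with probability at least $2/3-o(1)$ in the LWE case and at most $2^{-k}$ in the uniform case, contradicting the assumption.

For part 2, use one laid-out copy. For large $k$, Theorem 4 gives $n\le k^{c_1}D^2$ with a universal $c_1$. Take $D=k^a$ for an integer $a\ge c_1/(4\gamma)$, so that $n^{1/2-\gamma}\le D$. Since $K=O(k^{2a})$, Lemma 6 applies with $\mu=4a+3$.

In the LWE case, $U$ has depth $d_0$ with probability $1-o(1)$. In the uniform case, a depth-$D$ hypothesis with no ports and $\mathcal D_\diamond\le1/24$ would decode to an exact bounded solution. So with probability at least $1-2^{-k}$, no such hypothesis exists. An algorithm for the decision problem would therefore break LWE. ∎

## 8 Trading depth for ports

Finally, we show that the port bound in Theorem 5 must decay with the depth. The following construction reduces the number of ports, though not the number of ancillas.

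**Proposition 2 (Fewer ports at larger depth).** *Fix a degree bound and a circuit depth. There is a constant $D_0$ such that the following holds for every $D\ge D_0$. On geometries whose components all have at least $D$ qubits, these circuits can be learned to diamond distance $\varepsilon$ in time $\mathrm{poly}(n,1/\varepsilon)$, with output depth at most $D$ and $O(n/D)$ ports.*

*Proof.* Let $t$ be a small constant fraction of $D$. Because the degree is bounded, a spanning forest splits into $O(n/t)$ trees with $O(t)$ vertices each. Choose one port in each tree. Attach to it a path of as many ancillas as the tree has vertices.

Any permutation on a tree with $N$ vertices has a SWAP circuit of depth at most $3N$, which can be found efficiently [30]. So all system states can be moved into the ancillas in depth $O(t)$. Apply the constant-depth circuit learned in [1, Theorem 6] there, using further ancillas, and move the states back. The total depth is $O(t)+O(1)\le D$. ∎
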